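# Learning Mixtures of Translates without a Fourier Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of $\Delta$-separated centers $\mu_1,\dots,\mu_k\in\mathbb R^d$ from samples of a uniform mixture of $k$ translates of a known distribution $\mathcal D$. The Fourier algorithm of Qiao, Guruganesh, Rawat, Dubey and Zaheer [QGR+22] divides by the characteristic function of $\mathcal D$. Its guarantee is void once that function has a zero in a ball whose radius grows with $k$.

We remove all assumptions on the Fourier spectrum and show that the worst-case complexity is governed by the tails of $\mathcal D$. In fixed dimension, a sequence of moment bounds guarantees $\mathrm{poly}(k)$-time learning at every constant separation if and only if it satisfies Carleman's condition. This covers every log-concave distribution. We also determine the worst-case exponent of $k$. It is $\Theta(1+R/\Delta)$ for distributions supported in a ball of radius $R$, with constants independent of the dimension. For $\Delta\le c\sqrt d$, it is $\Theta(d/\Delta^2)$ for sub-Gaussian tails, $\exp(\Theta(d/\Delta))$ for sub-exponential tails, and infinite under a covariance bound alone.

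The algorithm chooses its frequencies by a least-squares problem that steers them away from the zeros. To obtain the right dependence on the dimension, we use the Ohsawa–Takegoshi extension theorem to construct a substitute for a convolution root of $\mathcal D$.

## 1 Introduction

In a location mixture, each observation is one of $k$ unknown points plus independent noise. For a distribution $\mathcal D$ on $\mathbb R^d$, write $\mathcal D_\mu$ for its translate by $\mu$. We observe samples from
$$P=\frac1k\sum_{j=1}^k\mathcal D_{\mu_j},\qquad |\mu_i-\mu_j|\ge\Delta\quad(i\ne j),$$
and want to estimate the centers in time polynomial in $k$. The problem is of most interest when $\Delta$ is small compared with the spread of $\mathcal D$, so that the samples cannot be clustered.

Qiao et al. [QGR+22] nearly determined the smallest feasible separation for Gaussian noise in low dimension. They also gave an algorithm for general $\mathcal D$. Let $\phi(\xi)=\mathbb E_{X\sim\mathcal D}e^{i\xi\cdot X}$. Their running time contains the factor $\max_{|\xi|\le M}|\phi(\xi)|^{-2}$, where $M$ is about $\sqrt{d\log k}/\Delta$. If $\phi$ has a real zero, this factor is infinite for all large $k$. That already happens for the uniform distribution on an interval, a ball or a cube.

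Are the zeros an obstacle to learning, or only to the algorithm? We show that they are a real obstacle, that the tails of $\mathcal D$ limit how much they can cost, and that one algorithm attains the resulting bounds.

### 1.1 Overview of Results

An algorithm *learns* the mixture to accuracy $\epsilon\in(0,\Delta]$ if, with probability at least $2/3$, it outputs $k$ points that can be matched to the centers with every error at most $\epsilon$. It may evaluate $\phi$, and we count arithmetic operations on real numbers.

The symbols $O_*$ and $\Omega_*$ hide factors that may depend on everything except $k$, $\epsilon$ and the centers. The symbols $O,\Omega,\Theta$ and the letters $C,c$ refer to absolute constants. An algorithm has *exponent* $\alpha$ if its running time and sample size are $O_*(k^\alpha/\epsilon^2)$.

A *moment profile* is a nondecreasing sequence $m=(m_1,m_2,\dots)$ of positive numbers. We say that $\mathcal D$ *obeys* $m$ if $\mathbb E|v\cdot X|^j\le m_j^j$ for all unit vectors $v$ and all $j\ge1$. Define
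$$N_m(t)=\min\Big\{N\ge1:\ \sum_{j=1}^N\frac1{m_j}\ge t\Big\},$$
with $N_m(t)=\infty$ if there is no such $N$. *Carleman's condition* is $\sum_j1/m_j=\infty$.

**Theorem 1.1 (Upper bound).** Suppose that $\mathcal D$ obeys $m$ and that $N=N_m(Cd/\Delta)$ is finite. Then $\Delta$-separated mixtures can be learned from $O_*(k^{2N+2}/\epsilon^2)$ samples, with exponent $O(N)$.

For very light tails, we save a factor of $d$ in the exponent. Call $\mathcal D$ *sub-Gaussian* if $\mathbb Ee^{y\cdot X}\le2e^{|y|^2/2}$ for all $y$. Call it *sub-exponential* if it obeys $m_j=j$.

**Theorem 1.2 (Upper bound for light tails).** If $\mathcal D$ is supported in $B(0,R)$, then $\Delta$-separated mixtures can be learned with exponent $O(1+R/\Delta)$. If $\mathcal D$ is sub-Gaussian, they can be learned with exponent $O(1+d/\Delta^2)$.

The next theorem applies to all algorithms, regardless of running time.

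**Theorem 1.3 (Lower bounds).** Fix $d$ and $\Delta$. In each case below there is a distribution $\mathcal D$ on $\mathbb R^d$, independent of $k$, for which learning $\Delta$-separated mixtures to accuracy $\Delta/5$ requires the stated number of samples.

- **(a)** For any profile $m$: $\mathcal D$ obeys $m$, and $\Omega_*(k^{N/2-1})$ samples are required, where $N=N_m(c/\Delta)$. If $N=\infty$, then $k^{\omega(1)}$ are required.
- **(b)** For $\Delta\le c\sqrt d$: $\mathcal D$ is sub-Gaussian, and $\Omega_*(k^{cd/\Delta^2})$ samples are required.
- **(c)** For $\Delta\le c\sqrt d$: $\mathcal D$ is sub-exponential, and $\Omega_*(k^{\exp(cd/\Delta)})$ samples are required.
- **(d)** For $\Delta\le c\sqrt d$: $\mathcal D$ has covariance at most $I_d$, and $k^{\omega(1)}$ samples are required.

Theorems 1.1 and 1.3(a) give an exact dichotomy.

**Corollary 1.4.** Fix $d$ and a profile $m$. If $m$ satisfies Carleman's condition, every distribution obeying $m$ admits $\mathrm{poly}(k)$-time learning at every constant separation. Otherwise, at every sufficiently small constant separation, some distribution obeying $m$ requires super-polynomially many samples.

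Every log-concave distribution obeys a profile proportional to $j$, so the positive case applies to it. Table 1 collects the exponents.

| Assumption on $\mathcal D$ | Separation | Worst-case exponent of $k$ |
|---|---|---|
| supported in $B(0,R)$ | any $\Delta$ | $\Theta(1+R/\Delta)$ |
| sub-Gaussian | $\Delta\le c\sqrt d$ | $\Theta(d/\Delta^2)$ |
| sub-exponential | $\Delta\le c\sqrt d$ | $\exp(\Theta(d/\Delta))$ |
| covariance at most $I_d$ | $\Delta\le c\sqrt d$ | $\infty$ |
| covariance at most $I_d$ | $\Delta\ge C\sqrt d$ | $\Theta(1)$ |

*Table 1. Exponents for both time and samples, at accuracy $\Delta/5$. The last row is an elementary fact proved in Appendix E.*

The density in Theorem 1.3(b) lies between $1/2$ and $3/2$ times the standard Gaussian density. For the Gaussian itself, [QGR+22] obtain an exponent independent of $d$ and $\Delta$. Their fixed-parameter tractability therefore does not survive a bounded multiplicative perturbation of the noise.

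**Limitations.** The hidden factors depend on $\mathcal D$, and our proof of Theorem 1.2 gives no effective bound on them. The results thus concern the growth in $k$ for fixed $d$, $\Delta$ and $\mathcal D$. The lower bounds are worst-case over each class, and particular members can be much easier (Remark 3.2). We treat only uniform weights.

### 1.2 Proof Overview

**Avoid the zeros.** The tester of [QGR+22] averages $ke^{-i\xi\cdot x}\widehat P(\xi)/\phi(\xi)$ over a random frequency $\xi$. The result is $\sum_j\kappa(x-\mu_j)$, where $\kappa$ is the Fourier transform of the frequency distribution. If $\kappa$ is narrow, this sum peaks near the centers.

We can discard a set of frequencies of probability much less than $1/k$ without moving the peaks far. So if $|\phi|^{-1/r}$ is integrable under the frequency distribution, we never need to divide by less than about $k^{-r}$.

**Moments limit the order of a zero.** Since $\phi(0)=1$ and the moments bound the derivatives of $\phi$, a zero of high order must lie far from the origin. An argument of Bang [Ban53] bounds this distance by a partial sum of Carleman's series. This gives Theorem 1.1.

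**Take a root of the noise.** We need frequencies of norm up to about $d/\Delta$. For sub-Gaussian noise, the preceding argument allows zeros of order $d^2/\Delta^2$ there. To do better, we multiply the frequency density by $H^2$, where $H$ is an entire function that vanishes at the worst zeros. It must also grow slowly, or $\kappa$ will not be narrow.

The natural choice is $H=\phi^{1/r}$, which grows slowly when $r$ is large. This root is usually not an entire function. However, the Ohsawa–Takegoshi theorem gives an entire $H$ with $H(0)=1$ for which $|H|/|\phi|^{1/r}$ is square integrable against a Gaussian on $\mathbb C^d$. Resolution of singularities then transfers integrability to $\mathbb R^d$. These theorems enter only the analysis: the algorithm finds its own $H$ by least squares.

**Lower bounds.** We construct noise whose characteristic function vanishes to high order on the dual of a lattice, and we place the centers on two cosets of that lattice. Deforming the cosets slowly and in opposite directions moves some centers by $\Delta/2$. The two changes cancel at frequency zero, and the noise suppresses them at all other frequencies.

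### 1.3 Related Work

**Mixtures of translates.** The closest work is [QGR+22], whose random-frequency tester and candidate generation we use. Our final iteration resembles the Newton refinement of Regev and Vijayaraghavan [RV17]. Kalavasis, Kothari, Li and Zampetakis [KKLZ26] obtain polynomial dependence on the dimension under a pointwise polynomial lower bound on $|\phi|$, which also excludes zeros. Liu and Li [LL22] treat noise satisfying a Poincaré inequality at separation $(\log k)^{1+c}$. The moment method of Belkin and Sinha [BS10] needs no Fourier condition, but its polynomial guarantee is for fixed $k$.

**Super-resolution.** A frequency cutoff independent of $k$ is known from Ingham-type inequalities [KL05], and was achieved algorithmically on the line by Moitra [Moi15]. We therefore claim no novelty for noise without zeros. Chen and Moitra [CM21] proved exponential lower bounds for Airy disks, which are band-limited and heavy-tailed. Theorem 1.3(d) is the same phenomenon with the dependence on $d$ made explicit.

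**Deconvolution with zeros.** For nonparametric density estimation, Hall and Meister [HM07] and Belomestny and Goldenshluger [BG21] showed how rates depend on the multiplicity of the zeros. Hiding a slowly modulated perturbation at a zero is an idea from that literature. Those results assume a description of the zeros, whereas we assume only tail bounds. Vanishing on a dual lattice is the Strang–Fix condition [SF73].

**Analytic tools.** Lemma 3.1 is a form of Bang's argument; see also [NSV04]. The use of weighted $L^2$ estimates to construct a slowly growing function that vanishes at points of high multiplicity goes back to Bombieri [Bom70]. Lemma 3.4 is a weighted form of the standard comparison between real and complex integrability thresholds [Sai07].

### 1.4 Organization of the Paper

Section 2 reduces learning to the existence of a suitable function $H$. Section 3 constructs it and proves the upper bounds. Appendix A contains pseudocode, Appendix B states the cited results, and Appendix C supplies two deferred proofs. Appendix D proves the lower bounds, and Appendix E treats large separation.

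## 2 From Learning to Filtering

Let $\mathcal H$ be the real Hilbert space of entire functions on $\mathbb C^d$ that are real on $\mathbb R^d$ and satisfy
$$\|H\|^2=(4/\pi)^d\int_{\mathbb C^d}|H(z)|^2e^{-4|z|^2}\,dV(z)<\infty.$$
This is a Fock space. For real $\xi$ we have $H(\xi)=\langle H,K_\xi\rangle$, where $K_\xi(z)=e^{4\xi\cdot z}$. For all complex $z$,
$$|H(z)|\le\|H\|e^{2|z|^2}.\tag{1}$$
A *filter* is a function $H\in\mathcal H$ with $H(0)=1$ and $\|H\|^2\le A^d$. Here $A\ge1$ is the absolute constant supplied by Lemma 3.3. The constant function $1$ is a filter.

We rescale space so that
$$\Delta=C_1\sqrt d,\tag{2}$$
where $C_1$ is a large absolute constant chosen after $A$.

**Theorem 2.1.** Assume (2). Suppose that, for some filter $H_0$ and some $r>0$,
$$\int_{B(0,3\Delta)}H_0(\xi)^2\,|\phi(\xi)|^{-1/r}\,d\xi<\infty.\tag{3}$$
Then Algorithm 1 learns the mixture from $O_*(k^{2+2r}/\epsilon^2)$ samples in time $O_*(k^{15}+k^{7+2r}/\epsilon^2)$. The algorithm does not need to be given $H_0$.

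We first define a base distribution $\gamma$ of frequencies. Draw $\xi\sim\mathcal N(0,I_d/20)$. Independently, draw a vector $U$ with independent coordinates, each the average of three independent uniform variables on $[-1,1]$. Let $\gamma$ be the law of $\xi$ conditioned on $|\xi+U|\le2\Delta$. It is supported in $B(0,3\Delta)$ and can be sampled by rejection.

The next lemma, proved in Appendix C, says that reweighting $\gamma$ by $H^2$ gives a narrow kernel. Norms of derivatives are operator norms.

**Lemma 2.2.** There is an absolute constant $A_1\ge100$ such that the following holds with $a=A_1^{-d}$, provided $C_1$ is large enough. Let $H\in\mathcal H$ satisfy $H(0)=1$ and $\|H\|^2\le2A^d$, and put
$$\kappa(x)=\mathbb E_{\xi\sim\gamma}\big[H(\xi)^2\cos(\xi\cdot x)\big].$$

1. $\kappa(0)-\kappa(x)\ge a\min\{|x|^2,1\}$ for all $x$. In particular, $-\nabla^2\kappa(0)\succeq2aI_d$.
2. $\|\nabla^j\kappa(x)\|\le1/a$ for all $x$ and $0\le j\le3$.
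3. If $Z$ is a $(\Delta/2)$-separated set of points of norm at least $\Delta/2$, then $\sum_{z\in Z}\big(|\kappa(z)|+\|\nabla^2\kappa(z)\|\big)\le a^{10}$.

*Proof of Theorem 2.1.*

**Candidates.** Fix a point $x_0$ in the support of $\mathcal D$. Draw $O_*(k\log(2k))$ samples from $P$ and subtract $x_0$ from each. Call the resulting points candidates. Since $\mathcal D(B(x_0,a^5))>0$, with probability $0.9$ every center has a candidate within distance $a^5$.

**Choosing the frequencies.** Draw $\xi_1,\dots,\xi_L$ independently from $\gamma$. Call $l$ *bad* if $|\phi(\xi_l)|<\eta$, and *good* otherwise. Let $H$ minimize
$$\|H\|^2+\frac1{\tau L}\sum_{l\text{ bad}}H(\xi_l)^2\qquad\text{subject to }H(0)=1.\tag{4}$$
Orthogonal projection onto the span of $K_0,K_{\xi_1},\dots,K_{\xi_L}$ preserves the values in (4) and does not increase the norm. Hence $H$ lies in this span and can be found by linear algebra in $O_*(L^3)$ operations.

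Put $\omega_l=H(\xi_l)^2/L$. Let $\widehat P_n$ be the empirical characteristic function of $n$ fresh samples. Define
$$\tilde\kappa(x)=\sum_{l\text{ good}}\omega_l\cos(\xi_l\cdot x),\qquad
\hat f(x)=k\sum_{l\text{ good}}\omega_l\operatorname{Re}\frac{e^{-i\xi_l\cdot x}\widehat P_n(\xi_l)}{\phi(\xi_l)}.\tag{5}$$
Given the frequencies, the mean of $\hat f(x)$ is $f(x)=\sum_j\tilde\kappa(x-\mu_j)$.

Let $\mathcal U$ be the union of the unit balls centered at the points $x-\mu_j$, where $x$ is a candidate or a center. The following claim is proved in Appendix C.

**Claim 2.3.** One can choose $\tau$, $\eta$, $L=O_*(k^5)$ and $n=O_*(k^{2+2r}/\epsilon^2)$ so that, with probability at least $0.9$:

1. $\|H\|^2\le2A^d$;
2. $|\tilde\kappa-\kappa|+\|\nabla^2(\tilde\kappa-\kappa)\|\le a^{10}/k$ on $\mathcal U$;
3. $|\hat f-f|+|\nabla(\hat f-f)|\le a^{10}\min\{1,\epsilon\}$ on $\mathbb R^d$.

Assume these events from now on.

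**Testing.** Accept a candidate $x$ if $\hat f(x)\ge\tilde\kappa(0)-a^8$. Let $\mu_j$ be a center nearest to $x$. All other centers are at distance at least $\Delta/2$ from $x$. Lemma 2.2(3) and Claim 2.3 give
$$\Big|\big(\tilde\kappa(0)-\hat f(x)\big)-\big(\kappa(0)-\kappa(x-\mu_j)\big)\Big|\le4a^{10}.$$
If $|x-\mu_j|\le a^5$, then $\kappa(0)-\kappa(x-\mu_j)\le a^9$ by Lemma 2.2(2) and $\nabla\kappa(0)=0$. So $x$ is accepted. If $|x-\mu_j|\ge a^3$, the same difference is at least $a^7$, so $x$ is rejected.

The accepted candidates therefore form $k$ groups, one within distance $a^3$ of each center. A maximal $(\Delta/2)$-separated subset contains exactly one point $x_j$ from each group.

**Refinement.** Let $V=-\nabla^2\tilde\kappa(0)\succeq aI_d$. Update all points simultaneously by
$$x_j\leftarrow x_j+V^{-1}\Big(\nabla\hat f(x_j)-\sum_{i\ne j}\nabla\tilde\kappa(x_j-x_i)\Big).\tag{6}$$
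Write $\delta_j=x_j-\mu_j$, and suppose $\delta=\max_j|\delta_j|\le a^3$. The new error of $x_j$ is $V^{-1}$ times
$$\big[V\delta_j+\nabla\tilde\kappa(\delta_j)\big]
+\sum_{i\ne j}\big[\nabla\tilde\kappa(x_j-\mu_i)-\nabla\tilde\kappa(x_j-x_i)\big]
+\nabla(\hat f-f)(x_j).$$
On $B(0,a^3)$ we have $\|V+\nabla^2\tilde\kappa\|\le a^2+2a^{10}$. So the first bracket has norm at most $(a^2+2a^{10})\delta$. The $i$-th term of the sum has norm at most $\|\nabla^2\tilde\kappa(z_i)\|\delta$, for some $z_i$ within $2a^3$ of $\mu_j-\mu_i$. By Lemma 2.2(3) and Claim 2.3(2), these terms total at most $2a^{10}\delta$.

The new maximum error is thus at most $\delta/2+a^9\min\{1,\epsilon\}$. It stays below $a^3$, and it is at most $\epsilon$ after $O(\log(2+1/\epsilon))$ rounds.

**Runtime.** Solving (4) costs $O_*(L^3)$, and computing the values $\widehat P_n(\xi_l)$ costs $O_*(nL)$. Testing, and each round of (6), cost $O_*(k^2L)$. ∎

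## 3 Construct Filters from Tail Bounds

To impose (2), we multiply space by $s=C_1\sqrt d/\Delta$. This replaces $\phi(\xi)$ by $\phi(s\xi)$. In the original units, the ball in (3) has radius $3C_1^2d/\Delta$.

### 3.1 Moment bounds

**Lemma 3.1.** Suppose that $\mathcal D$ obeys $m$. Let $v$ be a unit vector and $g(t)=\phi(tv)$. If $g^{(j)}(t_0)=0$ for all $0\le j<N$, where $N\ge1$, then
$$|t_0|>e^{-2}\sum_{j=1}^N\frac1{m_j}.$$

*Proof.* Put $M_j=\mathbb E|v\cdot X|^j$, so that $|g^{(j)}|\le M_j$. These numbers are positive because $g$ is not constant. By Cauchy–Schwarz, the ratios $b_j=M_{j-1}/M_j$ are nonincreasing.

Say that $t$ has *level* $q$ if $|g^{(j)}(t)|\le e^{j-q}M_j$ for all $j<q$. The point $t_0$ has level $N$. Suppose that $t$ has level $q\ge1$ and $|h|\le b_q/e$. For $j\le i\le q$ we have $M_i\le M_jb_q^{-(i-j)}$. Taylor's theorem, with the remainder bounded through $g^{(q)}$, gives for $j<q$
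$$|g^{(j)}(t+h)|\le\sum_{i=j}^q\frac{|h|^{i-j}}{(i-j)!}e^{i-q}M_i
\le e^{j-q}M_j\sum_{l=0}^{q-j}\frac1{l!}<e^{j-q+1}M_j.$$
Hence $t+h$ has level $q-1$. When $q=1$, we obtain $|g(t+h)|<1$.

It follows that $|g|<1$ at every point within distance $e^{-1}\sum_{q\le N}b_q$ of $t_0$. Since $g(0)=1$, the origin is farther away. Finally, Carleman's inequality gives
$$\sum_{j\le N}\frac1{m_j}\le\sum_{j\le N}(b_1\cdots b_j)^{1/j}\le e\sum_{j\le N}b_j.\qquad∎$$

*Proof of Theorem 1.1.* Take $C=3e^2C_1^2$. Let $\xi_0$ be a zero of $\phi$ with $|\xi_0|\le3C_1^2d/\Delta$, and put $v=\xi_0/|\xi_0|$. By Lemma 3.1, $\partial_v^j\phi(\xi_0)\ne0$ for some $1\le j<N$. The real or the imaginary part of this derivative is bounded away from zero on a small ball around $\xi_0$.

Apply Lemma B.1 on segments parallel to $v$ and use Fubini's theorem. The part of this ball where $|\phi|\le\eta$ has volume at most a constant times $\eta^{1/j}$. Since $j<N$, the function $|\phi|^{-1/N}$ is integrable there. By compactness, (3) holds with $H_0=1$ and $r=N$. Apply Theorem 2.1. ∎

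**Remark 3.2.** For the uniform distribution on a ball, the zeros of $\phi$ are simple in the radial variable. For a cube, $\phi$ is a product of univariate functions with simple zeros. In both cases (3) holds with $H_0=1$ and every $r>1$. Thus $O_*(k^5/\epsilon^2)$ samples suffice for every $d$ and $\Delta$.

### 3.2 A substitute for a convolution root

**Lemma 3.3.** Suppose that $\phi$ extends to an entire function satisfying
$$|\phi(z)|\le\exp\big(r(d+|z|^2)\big).\tag{7}$$
Then there is a filter $H$ such that $|H|\,|\phi|^{-1/r}$ is locally integrable on $\mathbb R^d$.

The proof produces integrability on $\mathbb C^d$. The next lemma passes from there to the real subspace.

**Lemma 3.4.** Let $H$ and $\Phi$ be nonzero entire functions that are real on $\mathbb R^d$, and let $t>0$. If $|H||\Phi|^{-t}$ is locally square integrable on $\mathbb C^d$, then it is locally integrable on $\mathbb R^d$.

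*Proof.* Near a given real point, apply Theorem B.3 to $H\Phi$, obtaining a map $\pi$. The ring of convergent power series has unique factorization. Therefore, in each chart, $H\circ\pi$, $\Phi\circ\pi$ and $\det D\pi$ are nonvanishing functions times monomials $u^\alpha$, $u^\beta$ and $u^\nu$, respectively.

Extend $\pi$ holomorphically to a small complex polydisc around the center of the chart. In suitable coordinates, a blow-up has the form
$$(u_1,\dots,u_d)\mapsto(u_1,u_1u_2,\dots,u_1u_q,u_{q+1},\dots,u_d).$$
This map is injective on the set where its Jacobian is nonzero, over $\mathbb C$ as well as over $\mathbb R$. Real analytic coordinate changes extend to local biholomorphisms. So the extension of $\pi$ is also injective on the set where its Jacobian is nonzero.

A complex change of variables contributes the factor $|\det D\pi|^2$. The hypothesis therefore implies that
$$\prod_i|u_i|^{2(\alpha_i-t\beta_i+\nu_i)}$$
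is integrable near $0$ in $\mathbb C^d$. This means that $\alpha_i-t\beta_i+\nu_i>-1$ for every $i$.

A real change of variables contributes $|\det D\pi|$. The real integrand is thus comparable to $\prod_i|u_i|^{\alpha_i-t\beta_i+\nu_i}$, which is integrable near $0$ in $\mathbb R^d$ under the same inequalities. Since $\pi$ is proper, finitely many charts cover the preimage of a compact neighborhood. ∎

*Proof of Lemma 3.3.* Let $\Phi(z)=\phi(z)\phi(-z)$. This entire function equals $|\phi|^2$ on $\mathbb R^d$, and $\Phi(0)=1$.

Start with the value $1$ at the origin and extend it one coordinate at a time by Theorem B.2. At step $j$, use the plurisubharmonic weight
$$\psi_j=\frac1r\log|\Phi(z_1,\dots,z_j,0,\dots,0)|+2\sum_{i<j}|z_i|^2,$$
together with the inequality $(1+|z_j|^2)^{-2}\ge e^{-2|z_j|^2}$. After $d$ steps we have an entire $H$ with $H(0)=1$ and
$$\int_{\mathbb C^d}|H|^2|\Phi|^{-1/r}e^{-2|z|^2}\,dV\le C^d.\tag{8}$$
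The weight in (8) is invariant under complex conjugation. Replacing $H(z)$ by $\frac12\big(H(z)+\overline{H(\bar z)}\big)$, we may assume that $H$ is real on $\mathbb R^d$.

By (7), $|\Phi|^{-1/r}\ge e^{-2d-2|z|^2}$. So (8) gives $\|H\|^2\le A^d$ for an absolute constant $A$, which does not depend on $r$. Lemma 3.4 with $t=1/(2r)$ finishes the proof. ∎

*Proof of Theorem 1.2.* In both cases $\phi$ is entire. After rescaling, $|\phi(\xi+iy)|\le\mathbb Ee^{-sy\cdot X}$, where $X$ is the original noise. If $|X|\le R$, this is at most $e^{sR|y|}$, and
$$sR|y|\le\frac{C_1R}{2\Delta}(d+|y|^2).$$
So (7) holds with $r=1+C_1R/\Delta$. In the sub-Gaussian case the bound is $2e^{s^2|y|^2/2}$, so (7) holds with $r=1+C_1^2d/\Delta^2$.

The filter from Lemma 3.3 is bounded on compact sets, so it satisfies (3). Apply Theorem 2.1. ∎

## A Pseudocode of the Algorithm

**Algorithm 1.** The input is sample access to $P$, the function $\phi$, and $k,\Delta,\epsilon$. The parameters are those of Section 2.

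1. Rescale so that (2) holds.
2. Draw $O_*(k\log(2k))$ samples and subtract $x_0$ to form the candidates.
3. Draw $\xi_1,\dots,\xi_L\sim\gamma$ and solve (4).
4. Draw $n$ fresh samples and form $\tilde\kappa$ and $\hat f$ by (5).
5. Among the candidates with $\hat f(x)\ge\tilde\kappa(0)-a^8$, select a maximal $(\Delta/2)$-separated subset.
6. Apply (6) for $O(\log(2+1/\epsilon))$ rounds, undo the rescaling, and return the points.

## B Auxiliary Results

**Lemma B.1 (Sublevel sets; see [CCW99]).** Let $g$ be a real $C^j$ function on an interval, with $j\ge1$ and $|g^{(j)}|\ge b>0$. Then $\{|g|\le\eta\}$ has length at most $C_j(\eta/b)^{1/j}$, where $C_j$ depends only on $j$.

**Theorem B.2 (Ohsawa–Takegoshi [OT87]).** Let $\psi$ be plurisubharmonic on $\mathbb C^j$. Let $f$ be holomorphic on $\{z_j=0\}$ with $\int|f|^2e^{-\psi}<\infty$. Then $f$ has an entire extension $F$ satisfying
$$\int_{\mathbb C^j}\frac{|F|^2e^{-\psi}}{(1+|z_j|^2)^2}\,dV\le C\int_{\{z_j=0\}}|f|^2e^{-\psi}\,dV,$$
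where $C$ is absolute. For $j=1$, the integral on the right is evaluation at $0$.

**Theorem B.3 (Resolution of singularities [Hir64, BM97]).** Let $F$ be a nonzero real analytic germ at a point of $\mathbb R^d$. There is a proper analytic map $\pi$ from a manifold onto a neighborhood of that point, which is a finite composition of blow-ups with smooth centers. Every point of the manifold has local coordinates, centered at that point, in which $F\circ\pi$ and $\det D\pi$ are each a monomial times a nonvanishing analytic function.

**Theorem B.4 (Conway–Thompson; see [MH73, Chapter II]).** For every $d$ there is a self-dual lattice in $\mathbb R^d$ whose nonzero vectors all have length at least $c\sqrt d$.

## C Deferred Proofs from Section 2

*Proof of Lemma 2.2.* In this proof, $C$ and $c$ may depend on $A$ but not on $C_1$.

Let $\chi(\xi)=\Pr_U[|\xi+U|\le2\Delta]$. Then $\chi=1$ on $B(0,\Delta)$, so the acceptance probability in the definition of $\gamma$ is at least $1/2$. The density of a coordinate of $U$ has two integrable derivatives. Hence $|\partial^\alpha\chi|\le C^d$ for $\alpha\in\{0,1,2\}^d$.

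Write $H^2\,d\gamma=\chi F\,d\xi$, where $F(z)$ is $H(z)^2e^{-10z\cdot z}$ times a constant in $[1,C^d]$. By (1),
$$|F(\xi+iy)|\le C^de^{-6|\xi|^2+14|y|^2}.\tag{9}$$
Part 2 follows by differentiating under the integral.

**Decay.** Let $p$ be the constant $1$ or a quadratic monomial. Shifting the contour by $y=x/28$ and using (9) gives
$$\Big|\int pF\,e^{i\xi\cdot x}\,d\xi\Big|\le C^de^{-|x|^2/60}.$$
Cauchy's estimates on unit polydiscs give $|\partial^\alpha(pF)(\xi)|\le C^de^{-2|\xi|^2}$ for $\alpha\in\{0,1,2\}^d$. The function $(1-\chi)pF$ vanishes on $B(0,\Delta)$. Integrating by parts with $\prod_i(1-\partial_i^2)$, we obtain
$$\Big|\int(1-\chi)pF\,e^{i\xi\cdot x}\,d\xi\Big|\le C^de^{-\Delta^2}\prod_i(1+x_i^2)^{-1}.$$
Together these bounds imply, for $|x|\ge\Delta/2$,
$$|\kappa(x)|+\|\nabla^2\kappa(x)\|\le C^de^{-c\Delta^2}\prod_i(1+x_i^2)^{-1}.$$
Since $\Delta/2>\sqrt d$, each unit cube contains at most one point of $Z$. The sum in part 3 is therefore at most
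$$C^de^{-cC_1^2d}.\tag{10}$$

**Total mass.** Let $G(z)=H(z)e^{-5z\cdot z}$ and $g(x)=(2\pi)^{-d}\int G(\xi)e^{-i\xi\cdot x}\,d\xi$. By (1) and a contour shift, $|g(x)|\le C^de^{-|x|^2/28}$. Also $\int g=G(0)=1$. Hölder's inequality gives
$$1\le\int|g|\le\Big(\int|g|^2\Big)^{1/3}\Big(\int|g|^{1/2}\Big)^{2/3}.$$
Thus $\int|g|^2\ge C^{-d}$, and Plancherel's theorem gives $\int F\ge C^{-d}$. The cutoff removes at most $C^de^{-\Delta^2}$ of this mass. So $\kappa(0)\ge C^{-d}$ once $C_1$ is large.

**The peak.** By (9), the measure $\chi F\,d\xi$ is at most $C^d$ times the standard Gaussian measure. Under the latter, the density of $\xi\cdot x$ modulo $2\pi$ is at most $1/\min\{|x|,1\}$. Hence the set
$$\big\{\xi:\operatorname{dist}(\xi\cdot x,2\pi\mathbb Z)\le t\min\{|x|,1\}\big\}$$
has $\chi F$-mass at most $2C^dt$. For a suitable $t=c^d$, this is at most $\kappa(0)/2$. Outside this set, $1-\cos(\xi\cdot x)\ge(2/\pi^2)t^2\min\{|x|^2,1\}$.

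This proves part 1. Fix $A_1$ so that parts 1 and 2 hold, and then take $C_1$ large enough that (10) is at most $A_1^{-10d}$. ∎

*Proof of Claim 2.3.* We condition on the candidates, which are independent of everything else. Choose $\tau$ so that
$$2A^d(1+9\Delta^2)\tau=a^{10}/(2k).$$

**Part 1.** Let $I=\mathbb E_\gamma[H_0^2|\phi|^{-1/r}]$, which is finite by (3). Put $\eta=(\tau/(100I))^r=\Omega_*(k^{-r})$. The expected value of the second term of (4) at $H_0$ is at most $\eta^{1/r}I/\tau=1/100$. So, with probability $0.99$, the minimum in (4) is at most $A^d+1\le2A^d$.

**Part 2.** On this event, the bad frequencies have total weight at most $2A^d\tau$. Since $|\xi_l|\le3\Delta$, omitting them accounts for at most half of the permitted error.

It remains to compare the sum over all $l$ with $\kappa$. Because $H$ depends on the frequencies, we bound this error uniformly in $H$. It equals $\langle H,E(x)H\rangle$, where
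$$E(x)=\frac1L\sum_{l=1}^L\cos(\xi_l\cdot x)\,K_{\xi_l}\otimes K_{\xi_l}-\mathbb E_\gamma\big[\cos(\xi\cdot x)\,K_\xi\otimes K_\xi\big].$$
The summands are independent and $\gamma$ has compact support. Hence $\mathbb E\|\partial^\alpha E(x)\|_{\mathrm{HS}}^2=O_*(1/L)$ for $|\alpha|\le d+2$, uniformly in $x$.

By Sobolev's inequality, the $C^2$ norm of the error on a unit ball $B$ is at most
$$O_*(1)\,\|H\|^2\Big(\sum_{|\alpha|\le d+2}\int_B\|\partial^\alpha E\|_{\mathrm{HS}}^2\Big)^{1/2}.$$
By Markov's inequality, the error exceeds $a^{10}/(2k)$ on $B$ with probability $O_*(k^2/L)$. The set $\mathcal U$ consists of $O_*(k^3)$ balls, so $L=O_*(k^5)$ suffices for all of them with probability $0.99$.

**Part 3.** For every $x$, the left side is at most
$$\frac{(1+3\Delta)k}{\eta}\sum_{l\text{ good}}\omega_l\,|\widehat P_n(\xi_l)-\widehat P(\xi_l)|.$$
Given the frequencies, its expectation is at most $(1+3\Delta)k\tilde\kappa(0)/(\eta\sqrt n)$, and $\tilde\kappa(0)\le2/a$. Markov's inequality gives part 3 with $n=O_*(k^2\eta^{-2}\epsilon^{-2})$. ∎

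## D Proof of the Lower Bounds

We return to the original units. For a lattice $\Lambda\subset\mathbb R^d$, let
$$\Lambda^*=\{\lambda:\lambda\cdot x\in2\pi\mathbb Z\text{ for all }x\in\Lambda\}.$$
A density $p$ has *order $q$ on $\Lambda$* if its Fourier transform, and all derivatives of order less than $q$, vanish on $\Lambda^*\setminus\{0\}$. Multiplying $p$ by a polynomial of degree $i$ lowers its order by at most $i$.

### D.1 From zeros to indistinguishable mixtures

**Lemma D.1.** Suppose that the shortest nonzero vector of $\Lambda$ has length $4\Delta$. Let $\mathcal D$ have a Schwartz density $p$ of order $q>d$ on $\Lambda$. Then learning to accuracy $\Delta/5$ requires $\Omega_*(k^{(q-d)/(2d)})$ samples.

*Proof.* Let $b$ be half of a shortest vector. The set $S=\Lambda\cup(\Lambda+b)$ is $2\Delta$-separated. Fix a smooth function $\theta$, supported in the open unit ball, with $0\le\theta\le\Delta/2$ and $\theta=\Delta/2$ near $0$. For large $\rho$, the maps
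$$T_\pm(w)=w\pm\theta(w/\rho)e_1$$
are diffeomorphisms that fix every point outside $B(0,\rho)$. Put
$$S'=T_+^{-1}(\Lambda)\cup T_-^{-1}(\Lambda+b).$$
Each point moves by at most $\Delta/2$, so $S'$ is $\Delta$-separated. It contains $-\Delta e_1/2$, which is at distance $\Delta/2$ from $S$.

**Poisson summation.** Let $v$ be the covolume of $\Lambda$. For every $z$,
$$\sum_{x\in\Lambda}p(z-T_+^{-1}x)=\frac1v\sum_{\lambda\in\Lambda^*}I_\lambda,\qquad
I_\lambda=\int p(z-T_+^{-1}x)e^{-i\lambda\cdot x}\,dx.$$
Substituting $x=T_+(w)$ gives $I_\lambda=\int p(z-w)e^{-i\lambda\cdot w}u_\lambda(w)\,dw$, where
$$u_\lambda(w)=e^{-i\lambda_1\theta(w/\rho)}\big(1+\rho^{-1}(\partial_1\theta)(w/\rho)\big).$$
For $\lambda\ne0$, expand $u_\lambda$ about $z$ to degree $q-1$. The polynomial part integrates to zero because $p$ has order $q$. The remainder gives $|I_\lambda|=O_*((|\lambda|/\rho)^q)$. Integrating by parts in the first formula for $I_\lambda$ also gives $|I_\lambda|=O_*(|\lambda|^{-q})$. Both bounds are uniform in $z$ and in large $\rho$.

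Use the first bound for $|\lambda|\le\sqrt\rho$ and the second elsewhere. The nonzero frequencies then contribute $O_*(\rho^{-(q-d)/2})$. The same holds for the other coset. The two terms with $\lambda=0$ add up to exactly $2/v$, because the Jacobians of $T_+$ and $T_-$ sum to $2$. Without deformation, $\sum_{x\in S}p(z-x)=2/v$ exactly. Therefore
$$D(z):=\sum_{x\in S'}p(z-x)-\sum_{x\in S}p(z-x)=O_*(\rho^{-(q-d)/2}).$$

**Passing to $k$ centers.** The sets $S$ and $S'$ agree outside $B(0,\rho)$ and have the same number of points inside it, namely $O_*(\rho^d)$. Since $p$ is Schwartz, $\int_{|z|>2\rho}|D|$ decays faster than any power of $\rho$. Hence $\|D\|_1=O_*(\rho^{d-(q-d)/2})$.

Choose $\rho$ proportional to $k^{1/d}$ so that the ball contains at most $k$ points of $S$. Keep the points inside the ball, and add the same outside points to both sets to reach exactly $k$. The two uniform mixtures have total variation distance
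$$\|D\|_1/(2k)=O_*(k^{-(q-d)/(2d)}).$$
No output is within $\Delta/5$ of both sets of centers. A learner therefore distinguishes the mixtures, so its sample size times this distance is at least $1/3$. ∎

### D.2 Arbitrary moment profiles

*Proof of Theorem 1.3(a).* It suffices to work on the line, which embeds in $\mathbb R^d$. Put
$$h=4\Delta,\qquad\Lambda=h\mathbb Z,\qquad b=\frac{e^{-5}}{4h},\qquad\ell_j=\frac{m_j}{C_2},$$
where $C_2$ is a large absolute constant. Let $q=N-1$. We may assume $q\ge2$, since otherwise the claim is trivial. If $c$ is small enough, then $\sum_{j\le q}1/\ell_j\le b$. By monotonicity, $\ell_j\ge j/b\ge500jh$ for $j\le q$.

With $\operatorname{sinc}x=(\sin x)/x$, define
$$W(x)=\operatorname{sinc}(bx)\prod_{j\le q}\operatorname{sinc}(x/\ell_j).$$
This is the characteristic function of a variable bounded by $2b$. Thus $|W^{(i)}|\le(2b)^i$, and $W\ge0.9$ on $[-h,h]$. Since $|x\operatorname{sinc}(x/\ell)|\le\ell$,
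$$\int|x|^jW^2\le\ell_j^j\int\operatorname{sinc}^2(bx)\,dx\le Ch\,\ell_j^j\qquad(j\le q).\tag{11}$$

**The case $N=\infty$.** Take $p$ proportional to $W^2$. By (11) it obeys $m$ when $C_2$ is large. Its Fourier transform is smooth and supported in $[-4b,4b]\subset(-2\pi/h,2\pi/h)$. So $p$ is Schwartz and has every finite order. Apply Lemma D.1.

**The case $N<\infty$.** Let $K$ be the largest multiple of $4$ with $Kh\le\ell_q$. Then $K\ge4q$. Let $\beta$ be the density of a sum $S_K$ of $K$ independent uniform variables on $[-h/2,h/2]$. It has order $K$ on $\Lambda$ and is maximal at $0$. Moreover,
$$\Pr[|S_K|\le h]\ge\Pr[|S_{K-1}|\le h/2]=h\beta(0).$$
Let $Q$ be the Taylor polynomial of $W$ at $0$ of degree $K/4-1$. On the support of $\beta$,
$$|Q-W|\le\frac{(bKh)^{K/4}}{(K/4)!}\le(4ebh)^{K/4}=e^{-K}.$$
Take $p_0$ proportional to $Q^2\beta$. It has order at least $K/2\ge q$, and $\int Q^2\beta\ge h\beta(0)/4$. For $j\le q$, (11) gives
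$$\int|x|^jQ^2\beta\le2\beta(0)\big(Ch\,\ell_j^j+e^{-2K}(Kh)^{j+1}\big)\le C'h\beta(0)\ell_j^j.$$
Here we used $e^{-2K}K^{j+1}\le j^j$ and $jh\le\ell_j$. For $j>q$, the $j$-th absolute moment is at most $\ell_j^j$, because the support lies in $[-\ell_q,\ell_q]$.

Finally, convolve $p_0$ with a smooth density on $[-h,h]$. The result is Schwartz, still has order $q$, and obeys $m$ when $C_2$ is large. Lemma D.1 gives the exponent $(q-1)/2=N/2-1$. ∎

### D.3 Dependence on the dimension

For parts (b)–(d), scale the lattice of Theorem B.4 so that its shortest vector has length $4\Delta$. The shortest nonzero vector of $\Lambda^*$ then has length $M=\Omega(d/\Delta)$. By making the constant in $\Delta\le c\sqrt d$ small, we may assume that $M^2/d$ exceeds any given absolute constant.

**Lemma D.2.** Let $\Lambda$ be any lattice whose dual has shortest length $M$, with $M^2\ge Cd$. Let $g$ be the standard Gaussian density. There is a Schwartz density $p$ with $g/2\le p\le3g/2$ that has order $\lfloor cM^2\rfloor$ on $\Lambda$.

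*Proof.* We correct $g$ separately on each coset of $\Lambda$. Let $q=\lfloor cM^2\rfloor$, and let $g_1$ be the density of $\mathcal N(0,I_d/2)$. Let $\mathcal P$ be the space of real polynomials of degree less than $q$, with the inner product of $L^2(g_1)$.

**Two Hermite estimates.** For the orthonormal Hermite polynomials $h_\alpha$, Mehler's formula states
$$\sum_\alpha s^{|\alpha|}h_\alpha(u)^2=(1-s^2)^{-d/2}e^{s|u|^2/(1+s)}.$$
Taking $s=1/7$ and $u=\sqrt2x$, and applying Cauchy–Schwarz, we get
$$Q(x)^2\le C^{q+d}e^{|x|^2/4}\|Q\|^2\qquad(Q\in\mathcal P).\tag{12}$$
In particular, $\|Q\|_{L^2(g)}\le C^{q+d}\|Q\|$ and $\|QQ'\|_{L^2(g_1)}\le C^{q+d}\|Q\|\|Q'\|$.

Next, $|\widehat{h_\alpha g}(\lambda)|=|\lambda^\alpha|e^{-|\lambda|^2/2}/\sqrt{\alpha!}$. So every polynomial $F$ of degree at most $2q$ satisfies
$$|\widehat{Fg}(\lambda)|\le\|F\|_{L^2(g)}\,e^{-|\lambda|^2/2}\Big(\sum_{j\le2q}\frac{|\lambda|^{2j}}{j!}\Big)^{1/2}\le2^q\|F\|_{L^2(g)}\,e^{-|\lambda|^2/4}.$$
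By scaling, the same holds for $g_1$ with $e^{-|\lambda|^2/8}$ on the right.

**Sums over cosets.** Define $\mathcal S_t[f]=v\sum_{x\in t+\Lambda}f(x)$, where $v$ is the covolume. A packing bound gives
$$\sum_{\lambda\in\Lambda^*\setminus\{0\}}e^{-|\lambda|^2/8}\le\sum_{j\ge1}(2j+3)^de^{-j^2M^2/8}\le e^{-M^2/10}.$$
Poisson summation now yields, with $\delta=C^{q+d}e^{-M^2/10}$,
$$\Big|\mathcal S_t[Qg]-\int Qg\Big|\le\delta\|Q\|,\qquad
\big|\mathcal S_t[QQ'g_1]-\langle Q,Q'\rangle\big|\le\delta\|Q\|\|Q'\|.$$
Choose the constants in the statement so that $\delta\le e^{-M^2/20}$ and $\delta\le1/2$.

**The correction.** The bilinear form $\mathcal S_t[QQ'g_1]$ is then positive definite. So there is a unique $R_t\in\mathcal P$ such that
$$\mathcal S_t[Q(g+R_tg_1)]=\int Qg\qquad\text{for all }Q\in\mathcal P.$$
It satisfies $\|R_t\|\le2\delta$, and its coefficients are smooth $\Lambda$-periodic functions of $t$. Put
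$$p(x)=g(x)+R_x(x)g_1(x).$$
This function is Schwartz. By (12), $|p-g|\le C^{q+d}\delta g$, which is at most $g/2$ for suitable constants in the statement.

For every $Q\in\mathcal P$, the periodic function $t\mapsto\mathcal S_t[Qp]$ is the constant $\int Qg$. Its nonzero Fourier coefficients vanish, so $\widehat{Qp}=0$ on $\Lambda^*\setminus\{0\}$. Thus $p$ has order $q$. Taking $Q=1$ also gives $\int p=1$. ∎

*Proof of Theorem 1.3(b).* The density in Lemma D.2 is sub-Gaussian. Lemma D.1 gives the exponent $\Omega(M^2/d)=\Omega(d/\Delta^2)$. ∎

*Proof of Theorem 1.3(c).* We construct a distribution obeying $m_j=Cj$. Rescaling by an absolute constant then gives the statement. Put $b=c_0M$ for a small absolute constant $c_0$. We may assume that $b/\sqrt d$ is large. Let
$$\ell=\lfloor e^{b/2-1}\rfloor,\qquad\sigma=\sqrt\ell,\qquad R_0=d/b\le\sqrt d.$$

**A band-limited density.** Let $\Psi$ be the characteristic function of the uniform distribution on the unit ball. Its Bessel formula and $|J_{d/2}|\le1$ give $\Psi(x)^2\le\min\{1,(2d/|x|)^d\}$. Define
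$$W(x)=\Psi(bx/6)^3\prod_{l=1}^{\ell}\Psi(x/l).$$
Since $\sum_{l\le\ell}1/l\le b/2$, this is the characteristic function of a density supported in $B(0,b)$. By Plancherel and Cauchy–Schwarz,
$$Z:=\int W^2\ge\frac{(2\pi)^d}{\operatorname{vol}B(0,b)}\ge c^d\operatorname{vol}B(0,R_0).$$
Let $X$ have density $w=W^2/Z$. The bound on $\Psi$ gives
$$\int\big(1+(|x|/R_0)^d\big)\Psi(bx/6)^6\,dx\le C^dZ.$$
Consequently $\mathbb E|X|^d\le(CR_0)^d$. Using the first $l$ factors of the product, we also get $\mathbb E|X|^{ld}\le(Cld)^{ld}$ for $l\le\ell$.

For $j\le d$, spherical symmetry bounds the $L^j$ norm of each unit projection of $X$ by $C\sqrt{j/d}\,R_0\le C\sqrt j$. For $d<j\le\ell$, take $l=\lceil j/d\rceil$. So the directional $j$-th moments of $w$ are at most $(Cj)^j$ for all $j\le\ell$.

**Repairing the higher moments.** Apply Lemma D.2 to $\Lambda/\sigma$ and dilate. We obtain a Schwartz function $\beta$ of order $K=\lfloor c\sigma^2M^2\rfloor$ on $\Lambda$, lying between $1/2$ and $3/2$ times $e^{-|x|^2/(2\sigma^2)}$.

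Let $i=\lfloor K/4\rfloor$, and let $Q$ be the Taylor polynomial of $W$ of degree $i-1$. For small $c_0$ we have $i\ge(2e^2b\sigma)^2$, and therefore
$$|Q-W|\le\frac{(b|x|)^i}{i!}\le\Big(\frac{2eb\sigma}{\sqrt i}\Big)^ie^{|x|^2/(8\sigma^2)}\le e^{-i}e^{|x|^2/(8\sigma^2)}.$$
Let $g_2$ be the density of $\mathcal N(0,2\sigma^2I_d)$. Since $i\ge\sigma^2b^2$ and $b^2/d$ is large,
$$(Q-W)^2\beta/Z\le e^{-2i}(C\sigma b/\sqrt d)^dg_2\le e^{-\sigma^2}g_2.$$
Also $\int w\beta\ge1/4$, because $\sigma/R_0$ is large. Hence the density $p$ proportional to $Q^2\beta$ satisfies
$$p\le C\big(w\,e^{-|x|^2/(2\sigma^2)}+e^{-\sigma^2}g_2\big).$$
The first term has directional $j$-th moments at most $(Cj)^j$. We proved this for $j\le\ell$. For $j>\ell=\sigma^2$, it follows from $|x|^je^{-|x|^2/(2\sigma^2)}\le(\sigma\sqrt j)^j\le j^j$. The second term contributes at most $e^{-\sigma^2}(C\sigma\sqrt j)^j\le(Cj)^j$.

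The density $p$ is Schwartz and has order at least $K/2$. Lemma D.1 gives an exponent at least $\sigma^2=\exp(\Omega(d/\Delta))$. ∎

*Proof of Theorem 1.3(d).* Fix an even Schwartz density on the line with variance one and Fourier transform supported in $[-C,C]$. One is obtained by squaring the Fourier transform of an even smooth bump, normalizing and rescaling. Its $d$-fold product has covariance $I_d$ and spectrum in $B(0,C\sqrt d)$. Since $M>C\sqrt d$, it has every finite order on $\Lambda$. Apply Lemma D.1. ∎

## E Arbitrary Distributions at Large Separation

**Proposition E.1.** Suppose that $\Pr_{X\sim\mathcal D}[|X|>\Delta/100]\le1/10$. Given samples from $P$ and from $\mathcal D$, the mixture can be learned in time $\mathrm{poly}(k,d,\Delta/\epsilon)$.

After centering $\mathcal D$, the hypothesis holds whenever its covariance is at most $I_d$ and $\Delta\ge400\sqrt d$. This gives the last row of Table 1.

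*Proof.* Let $\rho=\Delta/100$. For every $y$,
$$kP(B(y,2\rho))=\sum_j\mathcal D(B(y-\mu_j,2\rho)),$$
and the balls on the right are disjoint. The sum is at least $0.9$ if $y$ is within $\rho$ of a center. It is at most $0.1$ if $y$ is farther than $3\rho$ from all centers. Estimating it at $O(k\log(2k))$ sample points therefore produces one point $x_j$ within $3\rho$ of each $\mu_j$.

Define the $1$-Lipschitz map
$$\psi(x)=\frac{x}{|x|}\max\big\{0,\min\{|x|,\Delta/4-|x|\}\big\},\qquad\psi(0)=0.$$
It is the identity on $B(0,\Delta/8)$ and vanishes outside $B(0,\Delta/4)$. Consider the simultaneous update
$$x_j\leftarrow x_j+k\,\mathbb E_{Y\sim P}\psi(Y-x_j)-\mathbb E_{X\sim\mathcal D}\sum_i\psi(X+x_i-x_j).$$
With $\delta_j=x_j-\mu_j$, the new error is the expectation over $X$ of
$$\delta_j+\sum_i\big[\psi(X+\mu_i-x_j)-\psi(X+x_i-x_j)\big].$$
This expression is zero when $|X|\le\rho$. For any other $X$, at most one term of the sum is nonzero, so its norm is at most $2\max_i|\delta_i|$. The maximum error thus contracts by a factor of $5$.

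Run $O(\log(2\Delta/\epsilon))$ rounds, estimating each update to within $\min\{\epsilon,\rho\}/2$ from fresh samples. Since $|\psi|\le\Delta$, polynomially many samples suffice. ∎
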